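# Asymptotically Exact Limits of Gallery-Size Extrapolation for Face Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**—A retrieval system is tested on $n$ identities and then deployed on a gallery of size $N$. We determine how well its rank-$k$ accuracy can be predicted, for fixed $k$ and $n\to\infty$, when identities are independent draws from an unknown population. For cosine similarity, with probe and gallery descriptors equally distributed, the dimension enters only through the strict kissing number $\kappa$. If $n/\kappa\to\infty$, the minimax error is asymptotically the distance from an explicit function to a space of band-limited functions, whose bandwidth is set by $n\log(n/\kappa)/N$. If $\kappa\gg n$ and $N\gg n$, no predictor asymptotically beats a constant guess in the worst case. Suppressing a vanishing fraction of the gallery removes this obstruction. For every score function, the accuracy of the suppressed system can be predicted with $\log n$ in place of $\log(n/\kappa)$, and this is optimal. With suppression, an error-free benchmark vouches for galleries of size $o(n^2)$, and this order is also optimal. The method gives the exact limiting error of the unseen species problem as well.

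**Index Terms**—Face retrieval, gallery size, hubs, kissing number, minimax estimation, performance prediction.

## I. INTRODUCTION

Face retrieval systems are often evaluated on galleries far smaller than those on which they will run. A typical system ranks the gallery by a cheap score and passes the best $k$ entries to a more careful matcher or a human examiner. Its designer needs to know whether the correct entry will still be on that list after the gallery has grown.

Experiments have suggested different answers. Kafai, Eshghi, and Bhanu [1] rank images by the overlap of their DCT hash sets. With 50 candidates they stay close to a linear scan on galleries of 1,000 to 800,000 images, and they conclude that the list need not grow. Wang, Otto, and Jain [2], using another system, find that the best list length is proportional to the gallery size. We ask what any such experiment can establish about a larger gallery, without a parametric model of the population.

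There are two obstacles. First, a benchmark measures the chance of confusing a given probe only through a small count. Second, a rare gallery descriptor, called a hub, may outrank the correct entry for many probes and yet be absent from the benchmark. We compute the combined effect exactly in the limit. We then remove the second obstacle by applying the idea of common hash suppression [1] to whole gallery entries.

Section II reviews earlier work and lists the contributions. Section III gives the model and the algorithms, Section IV states the results, and Section V concludes. The proofs are in the Appendix. Table I collects the notation. Logarithms are natural.

**TABLE I. DEFINITION OF SYMBOLS**

| Symbol | Definition |
|---|---|
| $n$ | number of identities in the benchmark |
| $N$ | number of distractors in the deployed gallery |
| $k$ | length of the candidate list |
| $P,\ \mu$ | laws of an identity and of its gallery descriptor |
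| $B_z,\ p_z$ | rival set of identity $z$, and its $\mu$-measure |
| $A,\ A^S$ | accuracy without and with suppression of a set $S$ |
| $\kappa_d$ | strict kissing number of $\mathbb R^d$ |
| $D_k(\tau)$ | band-limited distance (Definition 3) |
| $L_j$ | Laguerre polynomial of degree $j$ |

## II. RELATED WORK AND CONTRIBUTIONS

### A. Related Work

Grother and Phillips [3] and Wang and Bhanu [4] predict large-gallery performance from models of the score distributions. Friedman *et al.* [5] study its empirical decline with gallery size. Zheng *et al.* [6] express accuracy through the moments of a mixing distribution and extrapolate by regression. Slavutsky and Benjamini [7] fit a related curve with a neural network. We use the same mixture representation. We know of no earlier matching minimax bounds for this problem.

When the matcher only tests descriptors for equality, the problem becomes a form of the unseen species problem of Good and Toulmin [8]. Valiant and Valiant [9] and Orlitsky *et al.* [10] showed that prediction extends to the scale $n\log n$. The upper and lower error bounds in [10] have different constants in the exponent. Polyanskiy and Wu [11] found the rate for fixed $N/n$, up to logarithmic factors. These results do not give the limiting error at $N\asymp n\log n$. They also concern disjoint species, whereas the sets of entries confused with different probes can overlap.

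Several of our tools come from this literature. The duality between approximation and pairs of priors is used in [12], [13]. The size-biasing step in Lemma 6 follows [13]. Bessel functions and Laguerre polynomials appear in the analyses of [10], [11].

Hubs are familiar in biometrics [14] and in high-dimensional search [15]. Their influence in fixed dimension is bounded by Stone's lemma [16], and the link between nearest neighbors and kissing numbers is classical [17]. Lemma 4 is a version of these facts.

### B. Contributions

1) We find the limiting minimax error of accuracy prediction for cosine similarity, at fixed rank, when $n/\kappa_d\to\infty$. In every dimension $d\ge2$ we characterize when the error vanishes (Theorem 1).
2) We give a suppression rule that costs vanishing accuracy and makes every matcher as predictable as a low-dimensional one. No rule that suppresses a vanishing fraction does better in the worst case (Theorem 2).
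3) We give a finite-sample guarantee for error-free benchmarks, valid for every matcher after suppression, with optimal quadratic range (Theorem 3).
4) We obtain the exact limiting error for predicting the number of unseen species at $N\asymp n\log n$ (Corollary 1).

## III. TECHNICAL APPROACH

### A. The Retrieval Model

An *identity* is a pair $Z=(X,Y)$ consisting of a gallery descriptor and a probe descriptor. Its law $P$ is the *population*, and $\mu$ is the law of $X$. A *matcher* is a fixed measurable score $s(y,x)$ on standard Borel spaces. Examples are the cosine and the overlap of two hash sets.

For $z=(x,y)$, define the *rival set* and its mass by

$$B_z=\{x':s(y,x')\ge s(y,x)\},\qquad p_z=\mu(B_z).$$

Thus ties count against the correct entry.

**Definition 1 (Accuracy):** The rank-$k$ accuracy against $N$ independent distractors is

$$A=\mathbb E\,\Pr[\mathrm{Bin}(N,p_Z)<k\mid Z].$$

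If entries in a set $S$ are never returned, the accuracy becomes

$$A^S=\mathbb E\big[\mathbf 1\{X\notin S\}\Pr[\mathrm{Bin}(N,\mu(B_Z\setminus S))<k\mid Z]\big].$$

Removing distractors can only help. Hence, for all $N$ and $k$,

$$A^S\ge A-\mu(S).\tag{1}$$

A *benchmark* consists of $n$ independent identities. A *predictor* is any function of the benchmark, possibly randomized, with values in $[0,1]$. It may use the descriptors themselves as well as the scores.

**Definition 2 (Hub Index):** A matcher and a population have hub index at most $\gamma$ if, for every descriptor $x$ and every $a>0$,

$$\Pr[x\in B_Z,\ p_Z\le a]\le\gamma a.$$

Let $\kappa_d$ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise angles all exceed $60^\circ$. The standard bounds [18] give

$$2^{(0.207+o(1))d}\le\kappa_d\le2^{(0.402+o(1))d}.$$

### B. The Band-Limited Distance

A *profile* is a continuous function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi(x)\to0$ as $x\to\infty$. It defines the quantity

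$$\Phi=\mathbb E\,\varphi(Np_Z).$$

Rank-$k$ accuracy corresponds to $\varphi_k(x)=e^{-x}\sum_{j<k}x^j/j!$. Indeed, for fixed $k$ and $N\to\infty$,

$$\sup_p\big|\Pr[\mathrm{Bin}(N,p)<k]-\varphi_k(Np)\big|\to0.\tag{2}$$

For $p\le N^{-2/3}$ the difference is at most $Np^2$ by Poisson approximation. For larger $p$ both terms tend to zero.

Let $J(x)=J_0(2\sqrt x)=\sum_{j\ge0}(-x)^j/(j!)^2$, where $J_0$ is the Bessel function.

**Definition 3 (Band-Limited Distance):** For $0<\tau<\infty$,

$$D_\varphi(\tau)=\inf_{w\in L^1[0,\tau]}\ \sup_{x\ge0}\Big|\varphi(x)-\int_0^\tau J(tx)w(t)\,dt\Big|.\tag{3}$$

We write $D_k=D_{\varphi_k}$, and set $D_k(0)=1/2$ and $D_k(\infty)=0$.

Under the substitution $x=|u|^2$, the approximants in (3) are radial functions on the plane with frequencies at most $2\sqrt\tau$. Lemma 1 shows that $D_k$ is continuous on $[0,\infty]$ and positive for finite $\tau$. It also shows that $D_k(\tau)=e^{-\tau+O(\log\tau)}$ as $\tau\to\infty$.

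### C. The Laguerre Predictor

If $j$ is Poisson with mean $\lambda$, then $L_j(t)$ is an unbiased estimate of $J(t\lambda)$. Every approximant in (3) can therefore be estimated without bias from observed ranks. Table II gives the procedure. The set $\Omega$ screens out probes with many rivals.

**TABLE II. COMPUTING THE PREDICTION**

Inputs: $\sigma>0$, $w\in L^1[0,\sigma]$, $0<\eta<1/3$, an integer $m$, a set $\Omega$ of identities, and a set $S$ of descriptors.

1) Set $n_0=(1-\eta)n$ and $c_j=\int_0^\sigma L_j(tN/n_0)\,w(t)\,dt$.
2) Take $m$ unused identities $Z_1,\dots,Z_m$ as probes.
3) Take a Poisson number, with mean $n_0$, of further identities as distractors. If the benchmark runs out, output $1/2$.
4) Let $j_i$ be the number of distractors whose gallery descriptor is in $B_{Z_i}\setminus S$.
5) Output $T=m^{-1}\sum_i\mathbf 1_\Omega(Z_i)\,c_{j_i}$, clipped to $[0,1]$.

For $w(t)=e^{-t}$ and $\sigma=\infty$, the coefficients are the Good–Toulmin weights $(1-N/n_0)^j$. A finite $\sigma$ controls their growth.

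### D. Common Entry Suppression

Common hash suppression [1] discards hashes that occur in too many images. Table III discards gallery entries that are rivals of too many otherwise easy probes. Removing one group of hubs can expose another, so the step is repeated.

**TABLE III. PSEUDOCODE FOR COMMON ENTRY SUPPRESSION**

Set $m=\lceil n^{1-\eta}\rceil$, $q=\lceil\log n\rceil$, and $S_0=\emptyset$. Choose $I$ uniformly from $\{0,\dots,q-1\}$. For $i=0,\dots,I$:

1) Let $G_i$ be the gallery descriptors of $m$ unused identities.
2) Define the easy identities by $\Omega_i=\{z:B_z\cap G_i\subseteq S_i\}$.
3) Take $m$ more unused identities, and keep those in $\Omega_i$.
4) Form $S_{i+1}$ by adding to $S_i$ every descriptor that is a rival of more than $q^2$ of the kept identities.

Output $S=S_{I+1}$ and $\Omega=\Omega_I$.

A new entry is tested for membership in $S$ at enrollment, by scoring it against the kept probes.

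## IV. RESULTS

### A. Cosine Similarity

Let descriptors lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, where $d\ge2$, and let the score be the cosine. Define

$$\Delta=\inf_{\hat A}\ \sup_P\ \mathbb E|\hat A-A|,$$

where the supremum is over populations in which $X$ and $Y$ have the same law.

**Theorem 1:** Fix $k$. Let $n\to\infty$, with $N$ and $d$ allowed to depend on $n$.

(a) If $n/\kappa_d\to\infty$ and $n\log(n/\kappa_d)/N\to\tau\in[0,\infty]$, then $\Delta\to D_k(\tau)$.

(b) If $\kappa_d/n\to\infty$ and $N/n\to\infty$, then $\Delta\to1/2$.

(c) In all cases, $\Delta\to0$ if and only if $N=o\big(n\log(2+n/\kappa_d)\big)$.

In the setting of (a), error $\varepsilon$ is therefore attainable up to, and not beyond,

$$N=(1+o(1))\,\frac{n\log(n/\kappa_d)}{\log(1/\varepsilon)},$$

where first $n\to\infty$ and then $\varepsilon\to0$. Once $d\ge5\log_2n$, the condition on $\kappa_d$ in (b) holds. The 2891-dimensional descriptors of [1] are far past this point.

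### B. Arbitrary Matchers with Suppression

**Theorem 2:** Fix $k$. Let $n\to\infty$, $N\ge n$, and $n\log n/N\to\tau\in[0,\infty]$. There is a randomized procedure that computes a set $S$ and a number $\hat A$ from the benchmark such that, uniformly over all matchers and populations,

$$\mathbb E\,\mu(S)\to0,\qquad \mathbb E|\hat A-A^S|\le D_k(\tau)+o(1).$$

Conversely, every procedure with $\mathbb E\,\mu(S)\to0$ uniformly has worst-case error at least $D_k(\tau)-o(1)$, even for cosine similarity on $\mathbb S^2$.

By (1), the suppression loses $o(1)$ expected accuracy at every gallery size and rank. The theorem assumes nothing about the dimension or the form of the score. Probes and gallery images may have different laws.

### C. Error-Free Benchmarks

Call a benchmark *clean* if $X_j\notin B_{Z_i}$ for all $i\ne j$, that is, if it has no rank-1 error. This outcome supports a conclusion far beyond $n\log n$.

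**Theorem 3:** Let $S=\bigcup_{i\le n}B_{Z_i}$. For every matcher, population, $n$, $N$, and $k$,

$$\mathbb E\big[\mathbf 1\{\text{clean}\}(1-A^S)\big]\le\frac2{n+1}+\frac{3N}{k(n+1)(n+2)}.\tag{4}$$

If $n\to\infty$ and $N/(kn^2)\to\infty$, there are populations on $\mathbb S^2$ for which the cosine benchmark is clean with probability tending to one, while $\sup_{S'}A^{S'}\to0$.

For $N=o(kn^2)$, it is thus unlikely that a system passes a clean benchmark and then performs poorly after suppression.

### D. Comparison with the Unseen Species Problem

Draw $n$ samples from an unknown discrete distribution, and then $N$ more. Let $U$ count the values that occur in the second sample but not in the first.

**Corollary 1:** If $n\to\infty$ and $n\log n/N\to\tau\in(0,\infty)$, then the minimax value of $\mathbb E|\hat U-U|/N$, over predictors based on the first sample, tends to $D_\varphi(\tau)$ with $\varphi(x)=(1-e^{-x})/x$.

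## V. CONCLUSIONS

For cosine similarity, a benchmark of $n$ identities predicts accuracy up to the scale $n\log(2+n/\kappa_d)$. Suppressing common entries extends the scale to $n\log n$ for every matcher, and a clean benchmark then vouches for galleries of size $o(n^2)$. Suppression was used in [1] to improve speed and accuracy. Our results show that suppressing entries also makes performance predictable.

Theorems 1 and 2 are asymptotic worst-case statements for fixed rank, and we have not tested the predictor on face data. All results assume independent identities and a score that does not change with the gallery. They cover the presence of the correct entry in a candidate list, but not its position after re-ranking by a second score.

## APPENDIX

We list the standard facts used, prove the theorems, and then prove the lemmas on which they rest.

**Definitions and standard facts:**

- The $L_j$ are orthonormal for the weight $e^{-t}$ on $[0,\infty)$. For $t,\lambda\ge0$ [19, (5.1.16), (7.21.3)],

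$$\sum_j e^{-\lambda}\frac{\lambda^j}{j!}L_j(t)=J(t\lambda),\qquad |L_j(t)|\le e^{t/2}.\tag{5}$$

- By orthonormality, (5) gives

$$e^{-\lambda}\frac{\lambda^j}{j!}=\int_0^\infty e^{-t}L_j(t)J(t\lambda)\,dt.\tag{6}$$

- For $u,v\in\mathbb R^2$, $J(|u|^2|v|^2)$ is the average of $e^{2i\langle u,v\rangle}$ over rotations of $v$. In particular $|J|\le1$ on $[0,\infty)$.
- If $F$ is a bounded function of a Poisson process $\Pi$ with intensity $\nu$, then [20, Ch. 18]

$$\operatorname{Var}F\le\mathbb E\int\big(F(\Pi+\delta_x)-F(\Pi)\big)^2\,\nu(dx).\tag{7}$$

- The squared Hellinger distance is $H^2(a,b)=\sum_j(\sqrt{a_j}-\sqrt{b_j})^2$. It is subadditive over products and does not increase under a Markov kernel. Total variation distance is at most $H$.
- For a profile $\varphi$, we have $\sup_x|\varphi(ax+\theta)-\varphi(x)|\to0$ as $a\to1$ and $\theta\downarrow0$.

**Proof of Theorem 1:** We may pass to subsequences throughout. When $N\to\infty$, (2) lets us replace $A$ by $\Phi$ with $\varphi=\varphi_k$.

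If $N=o(n)$, split the benchmark into groups of $N+1$ identities. Each group gives an independent Bernoulli variable with mean $A$, so $\Delta\to0$. We therefore assume $N\ge cn$ for some $c>0$.

Consider (a). The constant guess gives $\Delta\le1/2$. Lemmas 3 and 4 give $\limsup\Delta\le D_k(\sigma)$ for every $0<\sigma<\tau$. For the lower bound, let $\sigma>\tau$. If $\kappa_d$ is bounded, then $\log(n/\kappa_d)\sim\log n$ and Lemma 6(a) applies. If $\kappa_d\to\infty$, Lemma 6(b) applies. In both cases $\liminf\Delta\ge D_k(\sigma)$. Continuity of $D_k$ proves (a). Since $D_k(\tau)>0$ for finite $\tau$, this also proves (c) when $n/\kappa_d\to\infty$.

It remains to treat $\kappa_d\ge cn$. Fix $0<\varepsilon<x$, and use the hub populations of Lemma 7. Let $P_0$ have all $x_i=0$, and let $P_1$ have all $x_i=x$. In the notation of that lemma,

$$\frac{nK}{N}\le\frac nN+\frac n{\varepsilon h}=O(1).$$

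So $|Q|\to1$, and by (12) the two accuracies differ by at least $\varphi_k(\varepsilon)-\varphi_k(x)-o(1)$. As measures,

$$P_1^{\otimes n}\ge(1+2Kx/N)^{-n}P_0^{\otimes n}.$$

The triangle inequality, applied under $P_0^{\otimes n}$, now gives

$$\Delta\ge\tfrac12e^{-2xnK/N}\big(\varphi_k(\varepsilon)-\varphi_k(x)-o(1)\big).$$

This is bounded away from zero, which completes (c). Under the hypotheses of (b), $nK/N\to0$. Letting $\varepsilon\to0$ and $x\to\infty$ then proves (b). ∎

**Proof of Theorem 2:** For $\tau=0$, take $S=\emptyset$ and $\hat A=1/2$. Otherwise fix $0<\sigma<\tau$ and $\varepsilon>0$. Choose $f(x)=\int_0^\sigma J(tx)w(t)\,dt$ with $\|f-\varphi_k\|_\infty\le D_k(\sigma)+\varepsilon$. Choose $\eta$ so small that $\sigma N/n_0\le(1-3\eta)\log n$ for large $n$.

Run Table III and then Table II. Apart from the Poisson sample, they use at most $(2q+1)m=o(n)$ identities. The benchmark therefore runs out with probability $o(1)$, and we may analyze an unlimited supply. Write $p_i(z)=\mu(B_z\setminus S_i)$.

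*Suppressed mass.* By Markov's inequality, $\mu(S_{i+1}\setminus S_i)$ is at most $q^{-2}$ times the sum of $p_i$ over the identities kept in round $i$. Since $G_i$ is independent of $S_i$,

$$\mathbb E\,\mu(S_{i+1}\setminus S_i)\le q^{-2}\,m\,\mathbb E\big[p_i(Z)(1-p_i(Z))^m\big]\le q^{-2}.$$

Hence $\mathbb E\,\mu(S)\le1/q$.

*Variance.* Condition on $\Omega_i$, and let $\ell(x)=\Pr[Z\in\Omega_i,\ x\in B_Z]$. The probability that $x\notin S_{i+1}$ is at most $\Pr[\mathrm{Bin}(m,\ell(x))\le q^2]$. This is at most $e^{-m\ell(x)/8}$ when $m\ell(x)\ge2q^2$. Therefore

$$\mathbb E\int_{S_{i+1}^c}\ell^2\,d\mu=O(q^4/m^2).$$

By Lemma 2, the expected conditional variance of $T$ is

$$O\big(n^{1-3\eta}(1/m+nq^4/m^2)\big)=O(q^4n^{-\eta})=o(1).$$

*Bias.* By Lemma 2 and (2), the conditional mean of $T$ differs from $A^S$ by at most

$$\|f-\varphi_k\|_\infty+\mu(S)+o(1)+\mathbb E_Z\big[\mathbf 1\{Z\notin\Omega_I\}\,\varphi_k(Np_{I+1}(Z))\big].$$

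Since $\varphi_k$ decreases and $p_{i+1}\le p_i$,

$$\mathbf 1_{\Omega_i^c}\,\varphi_k(Np_{i+1})\le\mathbf 1_{\Omega_i^c}\,\varphi_k(Np_i)+\big[\varphi_k(Np_{i+1})-\varphi_k(Np_i)\big].$$

Averaging over $G_i$ bounds the first term by $\sup_x\varphi_k(x)\min(1,mx/N)$, which tends to zero because $m/N\to0$. For the second term, imagine that all $q$ rounds are run. Its sum over $i$ telescopes to at most 1, so its mean at the random index $I$ is at most $1/q$.

Thus $\mathbb E|\hat A-A^S|\le D_k(\sigma)+\varepsilon+o(1)$, uniformly. A diagonal choice of $\sigma\uparrow\tau$ and $\varepsilon\downarrow0$ proves the upper bound.

For the converse, the populations in Lemma 6(a) have $X=Y$, and each rival set is the single point $X$. For them $|A^S-A|\le\mu(S)$ for every $S$. A procedure with $\mathbb E\,\mu(S)\to0$ therefore predicts $A$ with the same limiting error. Lemmas 6(a) and 1 finish the proof. ∎

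**Proof of Theorem 3:** For distinct identities, draw an arc $a\to b$ when $X_b\in B_{Z_a}$. Add a fresh probe identity $a$ and $N$ fresh distractor identities. If the benchmark is clean and retrieval fails, one of two events occurs.

In the first event, an arc joins $a$ to the benchmark in some direction. This includes the case $X_a\in S$. Among these $n+1$ identities there is then at least one arc, and $a$ meets every arc. At most two vertices of a directed graph can have this property. By exchangeability, the probability is at most $2/(n+1)$.

In the second event, no such arc exists, and at least $k$ distractors $b$ satisfy $a\to b$ and $X_b\notin S$. For each of them, consider the graph on the benchmark together with $a$ and $b$. The arc $a\to b$ is the only arc leaving $a$ and the only arc entering $b$, and every arc meets $\{a,b\}$. Call such an arc *special*.

Special arcs have distinct tails and distinct heads. Any special arc other than $a\to b$ must therefore leave $b$ or enter $a$, so a graph has at most three. By exchangeability, a given pair $(a,b)$ is special with probability at most $3/((n+1)(n+2))$. Markov's inequality over the $N$ distractors gives (4).

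For the last claim, let $X=Y$ be uniform on $K$ points, where $n^2\ll K\ll N/k$. The benchmark is clean with probability at least $1-n^2/K$. For every $S'$ we have $A^{S'}\le\Pr[\mathrm{Bin}(N,1/K)<k]\to0$. ∎

**Proof of Corollary 1:** Let $V$ be the number of distinct values in the second sample. Then $|U-V|\le n=o(N)$, and $\operatorname{Var}V\le N$ by the Efron–Stein inequality. Take $X=Y$ and the matcher that tests equality. Its hub index is at most 1. Since $|(1-p)^N-e^{-Np}|\le p$, we have $|\mathbb EV-N\Phi|\le1$ for the stated profile. Now apply Lemmas 3, 6(a), and 1. ∎

**Lemma 1:** For every profile, $D_\varphi$ is nonincreasing and continuous on $(0,\infty)$, and tends to $1/2$ as $\tau\to0$. For each $\tau$ there is a signed measure $\xi$ on $[0,\infty)$ with total variation $\|\xi\|\le1$ such that

$$\int J(tx)\,\xi(dx)=0\quad(0\le t\le\tau),\qquad\int\varphi\,d\xi=D_\varphi(\tau).\tag{8}$$

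Moreover, $D_k(\tau)>0$, and $D_k(\tau)=e^{-\tau+O(\log\tau)}$ as $\tau\to\infty$.

*Proof:* Monotonicity is immediate. Rescaling gives $D_{\varphi(a\cdot)}(a\tau)=D_\varphi(\tau)$. Hence $|D_\varphi(a\tau)-D_\varphi(\tau)|\le\|\varphi(a\,\cdot)-\varphi\|_\infty$, which proves continuity.

The approximants in (3) form a subspace of $C_0[0,\infty)$. The Hahn–Banach theorem gives (8) for almost every $t$, and continuity extends it to every $t\in[0,\tau]$. Taking $t=0$ shows that $\xi$ has total mass zero. Thus $D_\varphi(\tau)=\int(\varphi-\frac12)\,d\xi\le\frac12$.

Let $f$ be an approximant with error $e\le1$. The function $u\mapsto f(u^2)$ has exponential type at most $2\sqrt\tau$ and is bounded by 2 on the real line. By Bernstein's inequality, its derivative is at most $4\sqrt\tau$ in absolute value. Hence $1-\varphi(x)\le2e+4\sqrt{\tau x}$ for every $x$. Letting $\tau\to0$ and then $x\to\infty$ gives the limit $1/2$.

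By (6), $\varphi_k(x)=\int_0^\infty J(tx)w_k(t)\,dt$, where $w_k(t)=e^{-t}\sum_{j<k}L_j(t)$. So

$$D_k(\tau)\le\int_\tau^\infty|w_k|=e^{-\tau+O(\log\tau)}.$$

For the reverse bound, let $\chi\ge0$ be a fixed nonzero smooth bump translated into $[\tau,\tau+1]$, and put $\zeta(x)=\int J(tx)\chi(t)\,dt$. Up to normalization, $\zeta(|u|^2)$ is the planar Fourier transform of $\chi(|v|^2)$. The derivatives of the latter up to order two have $L^2$ norms $\tau^{O(1)}$. Plancherel's theorem and the Cauchy–Schwarz inequality give $\|\zeta\|_1\le\tau^{O(1)}$.

Fourier inversion gives $\int J(tx)\zeta(x)\,dx=\chi(t)$. Therefore $\zeta$ annihilates every approximant, while

$$\Big|\int\varphi_k\zeta\Big|=\Big|\int w_k\chi\Big|\ge c\,e^{-\tau}$$

for large $\tau$. This proves the estimate, and monotonicity gives positivity for all $\tau$. ∎

**Lemma 2:** In Table II, fix $\Omega$ and $S$ and assume an unlimited supply of identities. Let $f(x)=\int_0^\sigma J(tx)w(t)\,dt$ and $\ell(x)=\Pr[Z\in\Omega,\ x\in B_Z]$. Before clipping,

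$$\mathbb ET=\mathbb E\big[\mathbf 1_\Omega(Z)f(N\mu(B_Z\setminus S))\big],$$

$$\operatorname{Var}T\le\|w\|_1^2\,e^{\sigma N/n_0}\Big(\frac1m+4n_0\int_{S^c}\ell^2\,d\mu\Big).\tag{9}$$

*Proof:* The distractors form a Poisson process $\Pi$ with intensity $n_0\mu$. Given $Z_i$, the count $j_i$ is Poisson with mean $n_0\mu(B_{Z_i}\setminus S)$. Thus (5) gives the mean. It also gives $|c_j|\le C$, where $C=\|w\|_1e^{\sigma N/(2n_0)}$.

Given $\Pi$, the $m$ terms of $T$ are independent, so $\operatorname{Var}(T\mid\Pi)\le C^2/m$. Adding a point $x$ to $\Pi$ changes $\mathbb E[T\mid\Pi]$ by at most $2C\ell(x)$, and leaves it unchanged if $x\in S$. Inequality (7) and the law of total variance give (9). ∎

**Lemma 3:** Let $\gamma\ge1$, $M=n/\gamma\to\infty$, $N\ge cn$, and $0<\sigma<\liminf n\log M/N$. For every profile and every $\varepsilon>0$, there is a predictor of $\Phi$ with expected absolute error at most $D_\varphi(\sigma)+\varepsilon+o(1)$, uniformly over matchers and populations of hub index at most $\gamma$.

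*Proof:* Choose $w$ with $\|f-\varphi\|_\infty\le D_\varphi(\sigma)+\varepsilon$. Choose $\eta$ so that $\sigma N/n_0\le(1-3\eta)\log M$ for large $n$. Let $m=\lceil nM^{-\eta}\rceil=o(n)$, and let $G$ be the gallery descriptors of $m$ identities. Run Table II with $S=\emptyset$ and $\Omega=\{z:B_z\cap G=\emptyset\}$. The benchmark runs out with probability $o(1)$.

Since $\Pr[z\notin\Omega]\le\min(1,mp_z)$, the expected absolute conditional bias is at most

$$\|f-\varphi\|_\infty+\sup_x\varphi(x)\min(1,mx/N)=\|f-\varphi\|_\infty+o(1).$$

Two given identities $z,z'$ both lie in $\Omega$ with probability at most $e^{-m(p_z+p_{z'})/2}$. Hence $\mathbb E\,\ell(x)^2\le g(x)^2$, where

$$g(x)=\mathbb E\big[\mathbf 1\{x\in B_Z\}e^{-mp_Z/2}\big]\le\int_0^\infty\frac m2e^{-ma/2}\,\gamma a\,da=\frac{2\gamma}m.$$

Also $\int g\,d\mu=\mathbb E[p_Ze^{-mp_Z/2}]\le1/m$. Thus $\mathbb E\int\ell^2d\mu\le2\gamma/m^2$. By (9), the expected conditional variance is

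$$O\big(M^{1-3\eta}(1/m+n\gamma/m^2)\big)=O(M^{-\eta}).\qquad∎$$

**Lemma 4:** For cosine similarity on $\mathbb S^d$, a population in which $X$ and $Y$ have the same law has hub index at most $2\kappa_d$.

*Proof:* Fix $x$ and $a$. Let $W$ be the set of $y$ for which the closed ball centered at $y$ and passing through $x$ has $\mu$-measure at most $a$. If $x\in B_Z$ and $p_Z\le a$, then $Y\in W$. It suffices to show that $\mu(W)\le2\kappa_da$, and we may assume $\mu(W)>0$.

Draw $y_1,\dots,y_b$ independently from $\mu$ conditioned on $W$. Join $i$ and $j$ when

$$\operatorname{dist}(y_i,y_j)\le\max\{\operatorname{dist}(y_i,x),\operatorname{dist}(y_j,x)\}.$$

Each edge has probability at most $2a/\mu(W)$.

If $i$ and $j$ are not joined, the geodesics from $x$ to $y_i$ and $y_j$ meet at an angle above $60^\circ$. This holds in Euclidean space, and it transfers to the sphere because the exponential map at $x$ is 1-Lipschitz. So the graph has no independent set larger than $\kappa_d$. By Turán's theorem it has at least $b(b/\kappa_d-1)/2$ edges. Take expectations and let $b\to\infty$. ∎

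**Lemma 5:** Fix a profile and $\sigma,\varepsilon,\eta>0$. For all large $r$ there are probability measures $\pi_+,\pi_-$ on $[0,\infty)$, with means bounded independently of $r$, such that

$$\int\varphi\,d\pi_+-\int\varphi\,d\pi_-\ge2D_\varphi(\sigma)-\varepsilon,\tag{10}$$

$$H^2(a_+,a_-)\le e^{-(\sigma-3\eta)r}.\tag{11}$$

Here $a_\pm$ is the law of a Poisson variable with random mean $x/r$, where $x\sim\pi_\pm$.

*Proof:* Take $\xi$ from (8) with $\tau$ slightly above $\sigma$. Regard it as a rotation-invariant measure on the plane through $x=|u|^2$. Its Fourier transform $\int e^{2i\langle u,v\rangle}\xi(du)$ vanishes for $|v|^2\le\tau$.

Let $\psi$ be the square of the Fourier transform of a smooth, radial, compactly supported probability density. Then $0\le\psi\le1=\psi(0)$, $\psi$ decays faster than every power, and its spectrum is compact. Put $\xi'=\psi(\delta u)\xi$. For small fixed $\delta$, the measure $|\xi'|$ has all moments, and

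$$\hat\xi'(t):=\int J(tx)\,\xi'(dx)=0\qquad(0\le t\le\sigma).$$

By continuity of $D_\varphi$ and dominated convergence, we can also arrange that $\int\varphi\,d\xi'\ge D_\varphi(\sigma)-\varepsilon/4$.

Since $\xi'$ has total mass zero, its positive and negative parts define probability measures

$$\nu_\pm=2\xi'_\pm+(1-\|\xi'\|)\delta_0.$$

Let $e_j$ be the difference between their Poisson mixtures at $j$. By (6),

$$e_j=2\int_0^\infty e^{-t}L_j(t)\,\hat\xi'(t/r)\,dt.$$

Bessel's inequality gives $\sum_je_j^2\le4\int_{\sigma r}^\infty e^{-t}dt=4e^{-\sigma r}$.

Set $b=e^{\eta r}$ and $\omega=1/(r^2b)$. Define

$$\pi_\pm=(1-\omega)\nu_\pm+\omega\,\mathrm{Exp}(\text{mean }rb).$$

This adds at most $1/r$ to the means, and (10) holds for large $r$. The Poisson mixture of the exponential part is geometric with mean $b$. Hence $a_\pm(j)\ge\omega/(e(1+b))$ for $j\le b$, and

$$H^2(a_+,a_-)\le\frac{e(1+b)}\omega\sum_{j\le b}e_j^2+\sum_{j>b}|e_j|.$$

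The first term is $O(r^2e^{-(\sigma-2\eta)r})$. Each moment of the Poisson mixtures of $\nu_\pm$ is bounded uniformly in $r\ge1$. So the second term is $O(b^{-\alpha})$ for every fixed $\alpha$. Taking $\alpha\ge\sigma/\eta$ proves (11). ∎

**Lemma 6:** Fix a profile and $\sigma>0$. For cosine similarity on $\mathbb S^d$, with $X$ and $Y$ equally distributed, the minimax error for $\Phi$ has lower limit at least $D_\varphi(\sigma)$ in each of the following cases.

(a) $\limsup n\log n/N<\sigma$. Here finitely supported populations with $X=Y$ suffice.

(b) $\kappa_d\to\infty$, $n/\kappa_d\to\infty$, and $\limsup n\log(n/\kappa_d)/N<\sigma$.

*Proof:* Let $M=n$ in case (a) and $M=n/\kappa_d$ in case (b). Put $n_1=(1+\eta)n$ and $r=N/n_1$. Choose $\eta$ so small that $(\sigma-4\eta)r\ge\log M$ for large $n$. Then $r\to\infty$. Fix $0<\varepsilon<1$, and take $\pi_\pm$ from Lemma 5.

For each sign we construct a random finite measure $Q$ on identities, with total mass $|Q|\to1$ in probability, and set $P=Q/|Q|$. We reveal a Poisson process with intensity $n_1Q$. With probability tending to one it supplies $n$ independent samples from $P$, so any predictor can be run on it.

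*Case (a).* Let $\tilde\pi_\pm$ be the law of $x+\varepsilon$ for $x\sim\pi_\pm$. Take $K=\lceil N/\varepsilon\rceil$ distinct points $v_i$. Draw $x_1,\dots,x_K$ independently from the measure $(\varepsilon/x)\tilde\pi_\pm(dx)$, completed to a probability measure by an atom at zero. Give the identity $(v_i,v_i)$ weight $x_i/N$.

We have $\mathbb Ex_i=\varepsilon$ and $\mathbb Ex_i^2=O(1)$. Chebyshev's inequality gives $|Q|\to1$ and

$$\Phi=\sum_i\frac{x_i}{N|Q|}\,\varphi\Big(\frac{x_i}{|Q|}\Big)=\int\varphi(x+\varepsilon)\,\pi_\pm(dx)+o(1)$$

in probability.

Let $\tilde a_\pm$ be $a_\pm$ convolved with the Poisson law of mean $\varepsilon/r$. The count at $v_i$ equals $j\ge1$ with probability $\varepsilon\tilde a_\pm(j-1)/(rj)$, and is zero otherwise. Its law is thus obtained from $a_\pm$ by a Markov kernel that does not depend on the sign. The observation consists of $K=O(rM)$ independent such counts.

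*Case (b).* Use the hub population of Lemma 7, with independent $x_i\sim\pi_\pm$. Here $K\to\infty$ and $K=O(rM)$. The expected total weight of the hubs is $O(K/N)=o(1)$, so $|Q|\to1$. By (12) and Chebyshev's inequality,

$$\Phi=\int\varphi(x+\theta)\,\pi_\pm(dx)+o(1)$$

in probability, where $0\le\theta\le\varepsilon$. The sampled spokes are independent of the hub counts and have the same law for both signs. The $2K$ hub counts are independent, with law $a_\pm$.

*Conclusion.* In both cases, (11) bounds the squared Hellinger distance between the two laws of the observation by

$$O\big(rMe^{-(\sigma-3\eta)r}\big)=O(re^{-\eta r})\to0.$$

Under the two signs, $\Phi$ concentrates at values that differ by at least

$$2D_\varphi(\sigma)-\varepsilon-2\sup_{0\le\theta\le\varepsilon}\|\varphi(\cdot+\theta)-\varphi\|_\infty.$$

By the triangle inequality, every predictor has expected error at least half this amount, less $o(1)$, under one of the signs. Let $\varepsilon\to0$. ∎

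**Lemma 7:** Let $d\ge2$ and $h=\kappa_{d-1}$. Then $c_0\kappa_d\le h\le\kappa_d$ for an absolute constant $c_0>0$. Given $\varepsilon>0$, put $K=\lceil N/(\varepsilon h)\rceil$ and $\theta=N/(hK)\le\varepsilon$. There are $2K$ hubs and $hK$ pairs of spokes on $\mathbb S^d$ with the following property.

For any $x_1,\dots,x_{2K}\ge0$, let $Q$ give weight $1/(2hK)$ to each ordering of each pair of spokes. Let it give weight $x_i/N$ to the identity whose two descriptors both equal hub $i$. Then the *hub population* $P=Q/|Q|$ has equal marginals, and whenever $|Q|\to1$,

$$\Phi=\frac1{2K}\sum_{i=1}^{2K}\varphi(x_i+\theta)+o(1).\tag{12}$$

*Proof:* Clearly $h\le\kappa_d$. For the other bound we use a standard projection argument for spherical codes. Randomly rotate a configuration attaining $\kappa_d$, and keep the vectors whose last coordinate is in $[1/(4\sqrt d),\,1/(2\sqrt d)]$. The expected fraction kept is at least an absolute constant $c_0$.

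If two kept vectors have last coordinates $\alpha$ and $\beta$, the cosine between their projections to $\mathbb R^{d-1}$ is less than

$$\frac{1/2-\alpha\beta}{\sqrt{(1-\alpha^2)(1-\beta^2)}}.$$

This is at most $1/2$ exactly when $\alpha^2+\beta^2+3\alpha^2\beta^2\le4\alpha\beta$. That holds because $1/2\le\alpha/\beta\le2$ and $\alpha\beta\le1/2$. Hence $h\ge c_0\kappa_d$.

Now take unit vectors $u_1,\dots,u_h\in\mathbb R^{d-1}$ with mutual distances above 1. Choose $t$ with $1<2t<\min_{i\ne j}|u_i-u_j|$. In $\mathbb R^d$, take the pairs of spokes $(u_j,t),(u_j,-t)$ and the two hubs $(0,t),(0,-t)$.

Consider the closed ball centered at a spoke and passing through its partner. It contains the spoke and the hub on the same side in its interior. All other points of the configuration, except the partner, lie strictly outside it. Take $K$ widely separated copies of the configuration. Shrink them and map them to $\mathbb S^d$ by the exponential map. Sufficient shrinking preserves these finitely many strict inequalities.

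For a probe at a spoke belonging to hub $i$, the rival set therefore has $Q$-weight $x_i/N+1/(hK)$. So $Np_z=(x_i+\theta)/|Q|$. The spokes have total weight 1, divided equally among the hubs, and the hubs have total weight $|Q|-1$. This gives (12). ∎
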